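# Small Leakage in Regularized Emphatic TD Learning: Instability next to the Conserved Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features span the constant function, regularized emphatic TD (RETD) has a conserved mode at leakage $c=0$. Positive leakage is meant to make this mode decay. We ask what a small leakage does to the sampled recursion at a fixed stepsize, and prove that it can do the opposite. We consider finite tasks with two-valued importance ratios, a reset state, generic features, and a geometrically growing follow-on trace. If the remaining modes contract at $c=0$, then the top Lyapunov exponent is strictly positive for *every* sufficiently small $c>0$. We obtain an asymptotic equivalent for it, of order $\sqrt{\log(1/c)}\,\exp\{-\kappa\sqrt{\log(1/c)}\}$, with $\kappa$ explicit and independent of the features and stepsize. The exponent therefore exceeds every positive power of $c$. For small stepsizes and a stable mean system, the sign of the leakage effect changes at the boundary between bounded and unbounded traces. A hand-checkable certificate verifies all hypotheses on Baird's counterexample at $\alpha=0.01$.

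**Keywords:** off-policy learning, emphatic temporal-difference learning, constant stepsize, random matrix products, conserved mode

## 1. Introduction

Emphatic TD stabilizes the expected off-policy update (Sutton et al., 2016), but its constant-stepsize sample paths can still diverge. Chen et al. (2026) prove this separation and propose RETD, which feeds a leaky scalar back into the update. They observe that, without leakage, RETD conserves a linear quantity $J$ whenever the features span the constants. They introduce the leakage $c>0$ to remove this obstruction. Their numerical scan on Baird's example shows an exponent that falls from zero at $c=0$ and becomes positive only when $c$ is large.

We ask how the exponent leaves zero. Does a little leakage help a little?

The mean system says that it does, since it makes $J$ decay at a rate proportional to $c$. However, the leak also lets shocks into $J$. A run of $L$ target actions amplifies the error by $e^{\Theta(L^2)}$. At $c=0$ this amplification cannot reach $J$ and is eventually forgotten. At $c>0$, a run with $L\asymp\sqrt{\log(1/c)}$ can multiply $J$ by a large factor. Such runs occur far more often than once in $1/c$ steps.

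The difficulty is the sign. The matrices have entries of both signs and a purely atomic law, so a shock may also cancel $J$, and this might happen systematically at special values of $c$. We show that growth outweighs cancellation for all small $c$.

We make three contributions. *(1)* We determine the leading asymptotics of the exponent as $c\downarrow0$, in any feature dimension (Theorem 6). *(2)* We show that small leakage stabilizes a bounded trace and destabilizes a geometrically growing one, even one of finite variance (Corollary 7). *(3)* We prove that RETD diverges for all small $c>0$ on Baird's example, at the stepsize for which $c=0.5$ is certified stable (Proposition 8).

Section 2 gives the setting and the mean prediction. Section 3 analyzes shocks, and Section 4 proves the main theorem. Section 5 treats Baird's example. The last two sections discuss earlier work and limitations.

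## 2. Preliminaries and the Mean Prediction

### 2.1 RETD and Its Conserved Mode

Consider a finite MDP with discount $\gamma\in(0,1)$ and a target policy $\pi$ covered by the behavior policy $\mu$. Let $\rho_t$ be the importance ratio, and put
$$
\phi_t=\phi(S_t)\in\mathbb R^d,\quad \psi_t=\phi_t-\gamma\phi_{t+1},\quad F_0=1,\quad F_{t+1}=1+\gamma\rho_tF_t,\quad X_t=F_t\rho_t .
$$
With $g_t=X_t(R_{t+1}-\psi_t^\top\theta_t)$, RETD is
$$
\theta_{t+1}=\theta_t+\alpha(g_t-\omega_t)\phi_t,\qquad
\omega_{t+1}=\omega_t+\alpha\{g_t-(1+c)\omega_t\}.
$$
We set the rewards to zero. For general rewards, the same recursion governs the difference between two runs on one trajectory.

**Assumption 1 (Task).**

1. The behavior chain is irreducible, the feature matrix $\Phi$ has full column rank, and some $\ell$ satisfies $\ell^\top\phi(s)=1$ for all $s$.
2. The ratios take values in $\{0,1/p\}$ for some $p\in(0,1)$.
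3. Some state $s_*$ can be reached from every state by one zero-ratio step.

Part 2 covers uniform or epsilon-greedy exploration around a deterministic target. It implies that each step is, independently of the past, a *target step* with probability $p$. Target steps follow the kernel $P_\pi$, and we write $P_0$ for the kernel of zero-ratio steps. Part 3 holds in Baird's example and whenever all transition probabilities are positive.

Put $J=\ell^\top\theta-\omega$, $z=(\theta,J)$, and $\varepsilon=\alpha c$. Then $J_{t+1}=J_t+\varepsilon\omega_t$ and $z_{t+1}=M_t(\varepsilon)z_t$, where
$$
M_t(\varepsilon)=\begin{bmatrix}N_t&\alpha\phi_t\\ \varepsilon\ell^\top&1-\varepsilon\end{bmatrix},\qquad
N_t=I-\alpha B_t,\qquad B_t=\phi_t(X_t\psi_t+\ell)^\top. \tag{1}
$$
Let $\lambda(\alpha,c)$ be the top Lyapunov exponent of the matrices $M_t(\alpha c)$, and let $\lambda_\perp(\alpha)$ be that of the matrices $N_t$. The latter describes the unleaked dynamics on $\{J=0\}$. Block triangularity gives $\lambda(\alpha,0)=\max\{0,\lambda_\perp(\alpha)\}$.

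### 2.2 Cycles and Independent Blocks

A *cycle* consists of $L\ge0$ target steps and the zero-ratio step that ends them. The lengths are iid with $\mathbb P(L\ge n)=p^n$. After $k$ target steps of a cycle, the trace is
$$
F^{(k)}=1+r+\dots+r^k,\qquad r=\gamma/p .
$$
Its stationary mean is $1/(1-\gamma)$.

Fix $0<\delta<\min_sP_0(s,s_*)$. Generate each zero-ratio transition by first tossing an independent coin with heads probability $\delta$. On heads, move to $s_*$. On tails, use the residual kernel, which has the same support as $P_0$.

After the first head, the heads cut the trajectory into iid *blocks*. The number of cycles in a block is geometric with mean $1/\delta$ and is independent of their lengths. The duration of a block has an exponential moment and mean $\bar\tau=1/\{\delta(1-p)\}$.

A *path* is a possible sequence of steps starting from $s_*$ with trace one. Any path can be *closed* by a zero-ratio step to $s_*$. The closed paths are exactly the blocks of positive probability.

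### 2.3 The Mean System Predicts Contraction

In stationarity, let $A=\mathbb E[X_t\phi_t\psi_t^\top]$, $q=\mathbb E\phi_t$, and $B=\mathbb EB_t=A+q\ell^\top$. The matrix $A$ is positive stable (Sutton et al., 2016). The mean of (1) is $I-\alpha G_c$, where
$$
G_c=\begin{bmatrix}B&-q\\-c\ell^\top&c\end{bmatrix}.
$$

**Proposition 1 (Mean prediction and bounded traces).** *Let Assumption 1 hold and let $B$ be positive stable.*

*(a) For small $c>0$, $G_c$ is positive stable. Its eigenvalue nearest zero is $c\det A/\det B+O(c^2)$.*

*(b) $\lambda_\perp(\alpha)<0$ for all small $\alpha>0$.*

*(c) If $p>\gamma$, there are $\alpha_0,c_0>0$ such that $\lambda(\alpha,c)<0$ on $(0,\alpha_0)\times(0,c_0)$.*

*Proof.* (a) The spectrum of $G_0$ consists of that of $B$ and a simple zero. A column operation gives $\det G_c=c\det A$.

(b) Use an inner product in which $B$ has positive definite symmetric part. Over $h$ blocks, $\alpha^{-1}\log\|\prod_tN_t\|$ is at most the integrable variable $\sum_t\|B_t\|$. As $\alpha\downarrow0$ it tends to $-\lambda_{\min}(\operatorname{Sym}\sum_tB_t)$. By the $L^1$ law of large numbers, this limit has negative mean for large $h$. Fatou's lemma gives $\mathbb E\log\|\prod_tN_t\|<0$ for small $\alpha$.

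(c) Let $C$ be the product of (1) over a block. The trace is bounded and the duration has an exponential moment. Hence
$$
\mathbb E[C\otimes C]=I-\alpha\bar\tau\,\mathcal K(\alpha,c),\qquad \mathcal K(0,c)=G_c\otimes I+I\otimes G_c,
$$
with $\mathcal K$ analytic near $(0,0)$. The matrix $\mathcal K(0,0)$ has a simple zero eigenvalue, and its other eigenvalues have positive real part.

The continuation of the zero eigenvalue is real analytic. It vanishes on $c=0$ because $J$ is conserved there. By (a), it equals $c\{2\det A/\det B+o(1)\}$ as $(\alpha,c)\to0$. So $\mathbb E[C\otimes C]$ has spectral radius below one for small positive $\alpha$ and $c$. The block products then contract exponentially in mean square, which gives $\lambda<0$. ∎

## 3. Emphatic Shocks: Size, Frequency, and Direction

In this section $\alpha$ is fixed, and Assumption 1 and the following condition hold.

**Assumption 2 (Growing trace and nondegeneracy).** We have $p<\gamma$. In addition:

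1. $\{\phi(s')-\gamma\phi(s'')\}^\top\phi(s)\ne0$ whenever $P_\pi(s,s')P_\pi(s',s'')>0$.
2. Every possible value of $\det N_t=1-\alpha-\alpha X_t\psi_t^\top\phi_t$ is nonzero.

Part 1 holds for generic features. Part 2 excludes countably many stepsizes, including $\alpha=1$.

The letter $K$ denotes constants that may depend on the task and $\alpha$, but not on $c$ or the sample path. The same applies to $O(\cdot)$ and $\asymp$. A quantity is *negligible* in $x$ if it is $O(x^{-k})$ for every $k$. Put
$$
y=\log\frac1\varepsilon,\qquad \kappa=\log(1/p)\sqrt{\frac2{\log(\gamma/p)}},\qquad T(x)=e^{-\kappa\sqrt x}.
$$
Note that $T(x+O(\sqrt x))\asymp T(x)$.

Number the target steps of a cycle $0,\dots,L-1$ and define its *shock size*
$$
\mathcal A=\sum_{k=1}^{L-1}\log\bigl|\alpha X_k\psi_k^\top\phi_{k-1}\bigr| .
$$
Since $X_k\asymp r^k$, we have $\mathcal A=\frac12L^2\log r+O(L+1)$. Therefore, for $x\ge0$ and large $y$,
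$$
\mathbb P(\mathcal A>x)\asymp T(x),\qquad \mathbb E(\mathcal A-y)_+\asymp\sqrt y\,T(y). \tag{2}
$$

### 3.1 Two Scalings and a Common Envelope

Let $D=\operatorname{diag}(\varepsilon I,1)$, let $\mathbf e$ be the last coordinate vector, and put
$$
\widetilde M_t(\varepsilon)=DM_t(\varepsilon)D^{-1}=\begin{bmatrix}N_t&\varepsilon\alpha\phi_t\\ \ell^\top&1-\varepsilon\end{bmatrix}.
$$
The right side also defines $\widetilde M_t(0)$. A tilde on a product means that its factors are the $\widetilde M_t$.

Both $M_t$ and $\widetilde M_t$ have determinant $(1-\varepsilon)\det N_t-\varepsilon\alpha$. For small $\varepsilon\ge0$ this is bounded away from zero, by Assumption 2 and $F^{(k)}\to\infty$. Their adjugates are affine in $X_t$, because $X_t$ multiplies a rank-one matrix. So both matrices, their inverses, and their $\varepsilon$-derivatives have norm at most $K_0r^k$ on target step $k$ of a cycle. On a zero-ratio step the bound is $K_0$.

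Give a cycle the *weight* $V=\frac12(L+k_*)^2\log r$. Choose the constant $k_*$ so that $V\ge\mathcal A$ and $e^V\ge(2K_0)^{L+1}r^{L(L-1)/2}$. If $\Pi$ is a product over cycles of total weight $Y$, submultiplicativity and telescoping give
$$
\|\Pi(\varepsilon)^{\pm1}\|\le\tfrac12e^Y,\qquad \|\Pi(\varepsilon)-\Pi(0)\|\le\varepsilon e^Y. \tag{3}
$$
The same bounds hold for $\widetilde\Pi$.

For block $n$ we use the following notation.

- $C_n(\varepsilon)$ is the product of its $M_t(\varepsilon)$, and $\mathsf N_n$ is the product of its $N_t$.
- $Y_n$ is its total weight, and $Y_n'$ is its weight without its heaviest cycle.
- $W_n$ is the sum of $(\mathcal A-y)_+$ over its cycles.

### 3.2 The Size of a Shock

**Lemma 2 (Block norm).** *For small $\varepsilon>0$, $\log\|DC_n(\varepsilon)\|=W_n+O(1+Y_n')$.*

*Proof.* Within one cycle, let $\Pi_k=M_{k-1}\cdots M_0$, and let $\mathcal A_k$ be the shock size of the first $k$ steps. We first show
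$$
\|\Pi_k\|\asymp e^{\mathcal A_k},\qquad 0\le k\le L. \tag{4}
$$
Pad $\phi_k$ and $\psi_k$ with a zero last coordinate. Then $M_k=-\alpha X_k\phi_k\psi_k^\top+E_k$ with $\|E_k\|\le K$. For $k\ge k_0$, put $Q_k=M_k\cdots M_{k_0}$ and $w_k^\top=-\alpha X_k\psi_k^\top Q_{k-1}$, with $Q_{k_0-1}=I$. Thus $Q_k=\phi_kw_k^\top+E_kQ_{k-1}$.

Suppose $\|Q_{k-1}\|\le K_1r^{-k}\|w_k\|$. Then
$$
\|Q_k\|=\|\phi_k\|\|w_k\|\{1+O(K_1r^{-k})\},\qquad
\|w_{k+1}\|=|\alpha X_{k+1}\psi_{k+1}^\top\phi_k|\,\|w_k\|\{1+O(K_1r^{-k})\}.
$$
Choose $K_1$, independently of $k_0$, so that the supposition holds at $k=k_0$ and passes from $k$ to $k+1$ whenever both braces lie in $[\frac12,2]$. Then choose $k_0$ so that they do. The relative errors are summable, and the first $k_0$ factors and their inverses are bounded. This proves (4).

The increments of $\mathcal A_k$ tend to infinity uniformly, so $\sum_{k<L}\|\Pi_k\|\le Ke^{\mathcal A}$. By (1), the last row of $\Pi_L$ is then $\mathbf e^\top+O(\varepsilon e^{\mathcal A})$. Also $\|D\Pi_L\|\ge\varepsilon\|\Pi_L\|$. Hence $\|D\Pi_L\|\asymp\max\{1,e^{\mathcal A-y}\}$.

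Apply this to the heaviest cycle of the block. Moving $D$ through the later factors replaces them by their tilde versions. By (3), all other factors change the log norm by $O(1+Y_n')$. The other cycles contribute at most $Y'_n$ to $W_n$. ∎

### 3.3 The Conserved Mode Is the Only Invariant Structure

**Lemma 3 (Invariant subspaces).**

*(a) The only nonzero proper subspace invariant under all possible $C_1(0)$ is $\{J=0\}$.*

*(b) No row $(w^\top,1)$ is fixed by all possible $\widetilde C_1(0)$.*

*Proof.* (a) Let $U\ne\{0\}$ be invariant. Suppose first that $\omega=\ell^\top\theta-J$ vanishes on $U$. A closing step multiplies $\omega$ by $1-\alpha\ne0$. So, starting in $U$, we have $\omega_t=0$ along every path. Since $\omega_{t+1}=(1-\alpha)\omega_t-\alpha X_t\psi_t^\top\theta_t$, the parameter never moves and $\psi^\top\theta=0$ on every target transition. Thus $(I-\gamma P_\pi)\Phi\theta=0$, which gives $U=\{0\}$, a contradiction.

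So $\omega$ does not vanish on $U$. We show that $(\phi(s),0)\in U$ by induction on the length of a path ending at $s$. Each factor on the path adds a multiple of $(\phi(s'),0)$ for an earlier state $s'$. It therefore maps $U$ into $U$, and onto $U$ by invertibility. The closing factor $z\mapsto z-\alpha\omega\,(\phi(s),0)$ must then preserve $U$, so $(\phi(s),0)\in U$. These vectors span $\{J=0\}$.

(b) Suppose such a row exists. Let $(w_s^\top,1)$ be its product with the closing factor at $s$. Compare a path ending at $s$ with its extension by a target step $s\to s'$. Cancelling the common invertible product gives
$$
w_s=w_{s'}+\ell-\alpha\{w_{s'}^\top\phi(s)\}(X\psi+\ell).
$$
Each edge of a directed circuit of $P_\pi$ occurs with infinitely many values of $X$. Also $\psi\ne0$, since $\ell^\top\psi=1-\gamma$. Hence $w_{s'}^\top\phi(s)=0$ and $w_s=w_{s'}+\ell$ on the circuit. Summing around it gives $\ell=0$, a contradiction. ∎

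### 3.4 Large Amplification Comes from One Cycle

For the rest of this section assume $\lambda_\perp(\alpha)<0$. We may choose $\delta$ so that $\mathbb E\log\|\mathsf N_1\|<0$. Indeed, for a fixed coin probability $\delta_0$, the Furstenberg–Kesten theorem bounds the expected log norm over $h$ blocks by $K-h/K$. A $\delta$-block consists of an independent geometric number of $\delta_0$-blocks, with mean $\delta_0/\delta$, so a small $\delta$ suffices.

Fix $\sigma\in(0,\log2)$ such that $\xi_n=\log\|\mathsf N_n\|+\sigma$ has negative mean. By (3), $|\xi_n|\le Y_n$. Define
$$
Z_{j,j}=Y_j,\qquad Z_{j,n}=Y_j+\xi_{j+1}+\dots+\xi_{n-1}+Y_n\quad(j<n),\qquad Z^*=\sup_nZ_{1,n}.
$$

**Lemma 4 (One large jump).** *We have $\mathbb P(Y_1>x)\asymp T(x)$ and $\mathbb P(Z^*>x)\le K(1+x)^KT(x)$. After division by $T(x)$, both*
$$
\mathbb P\bigl(Y_1>x,\ Y_1'>x^{1/4}\bigr)\quad\text{and}\quad
\mathbb P\Bigl(\exists n:\ Z_{1,n}>x,\ \max_{i\le n}Y_i\le x-\tfrac12\sqrt x\Bigr) \tag{5}
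$$
*are negligible in $x$.*

*Proof.* We use two standard bounds for iid variables with upper tail at most $KT$.

- If they are nonnegative, a sum of $j$ of them exceeds $x$ with probability at most $K(1+\delta)^jT(x)$ (Kesten's bound).
- If their mean is finite and negative, the supremum of their partial sums exceeds $x$ with probability at most $K\int_x^\infty T$ (the Pakes–Veraverbeke theorem).

Both follow from Foss et al. (2013, Chapters 3 and 5) by domination with a law of exact Weibull tail, chosen with negative mean in the second case.

We also need an elementary bound. Let $U_1,U_2\ge0$ be independent with tails at most $K_i(1+u)^KT(u)$. Split $U_1$ into unit intervals and use the concavity of $\sqrt u+\sqrt{x-u}$. For $0\le h\le x/2$ this gives
$$
\mathbb P(U_1+U_2>x,\ U_1\ge h,\ U_2\ge h)\le K'K_1K_2(1+x)^{K'}T(h)T(x-h). \tag{6}
$$

Since $\mathbb P(V>x)\asymp T(x)$ and $(1+\delta)(1-\delta)<1$, Kesten's bound gives the tail of $Y_1$.

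Choose $\sigma'>0$ with $\mathbb E\xi_1+\sigma'<0$. For $n\ge2$, the variable $Z_{1,n}+\sigma'(n-2)$ is the sum of three independent terms: $Y_1$, $Y_n$, and a partial sum of a walk with negative drift. Apply (6) twice with $h=0$ and sum over $n$. This gives the tail of $Z^*$.

For the first event in (5), put $h=x^{1/4}/2$. The block can be cut into two parts of weight at least $h$ each. If the heaviest cycle has weight at least $h$, cut next to it on its heavier side. Otherwise cut when the running weight first reaches $h$. Condition on the number $j$ of cycles, apply Kesten's bound and (6) to each possible cut, and average over $j$. The result is at most $K(1+x)^KT(h)T(x-h)$, as required.

For the second event, put $h=\sqrt x/4$, and let $\nu$ be the first index with $Z_{1,\nu}>h$. On this event $Z_{1,\nu}\le h+Y_\nu\le x-h$. Hence $n>\nu$ and $Z_{1,n}\le Z_{1,\nu}+Z_{\nu+1,n}$. The first summand is at most $Z^*$. The supremum over $n$ of the second is a copy of $Z^*$ independent of the first $\nu$ blocks. Both exceed $h$, so (6) applies. ∎

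### 3.5 Cancellation Is Rare

Let $H_n$ denote either the sequence $C_n(0)$ or the sequence $\widetilde C_n(0)^\top$. In both cases $H_n=\left[\begin{smallmatrix}\Lambda_n&h_n\\0&1\end{smallmatrix}\right]$, with $\|\Lambda_n\|=\|\mathsf N_n\|$ and $\|h_n\|\le e^{Y_n}$. The vector
$$
u_n=H_1\cdots H_n\mathbf e=\Bigl(\sum_{j\le n}\Lambda_1\cdots\Lambda_{j-1}h_j,\ 1\Bigr)
$$
converges to a limit $u$, and
$$
\|u-u_n\|+\|\Lambda_1\cdots\Lambda_n\|\le Ke^{Z^*-\sigma n},\qquad n\ge0. \tag{7}
$$

**Lemma 5 (Small-ball bound).** *In both cases, $\sup_{\|v\|=1}\mathbb P(|v^\top u|\le e^{-x})$ is negligible in $x$.*

*Proof.* The linear span $U$ of the support of $u$ is invariant under every possible $H_1$. In the first case, Lemma 3(a) gives $U=\mathbb R^{d+1}$.

In the second case, $U^\perp$ is invariant under every $\widetilde C_1(0)$ and does not contain $\mathbf e$. Its projection to the first $d$ coordinates is therefore injective, and the image is invariant under every $\mathsf N_1$. By Lemma 3(a), $U^\perp$ has dimension $0$ or $d$. Dimension $d$ would make $u$ a deterministic fixed vector, contrary to Lemma 3(b). So again $U=\mathbb R^{d+1}$.

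The continuous function $v\mapsto\mathbb E\min\{1,|v^\top u|\}$ is thus at least some $4\beta>0$ on the unit sphere. Hence $\mathbb P(|v^\top u|>2\beta)\ge2\beta$ for every unit $v$.

Fix a large $n$ and put $v_j^\top=v^\top H_1\cdots H_{jn}$. Call trial $j$ a success if

- the last coordinate of $v_j$ has modulus at least $\beta\|v_{j-1}\|$, and
- the other coordinates have norm at most $e^{-\sigma n/2}\|v_{j-1}\|$.

By (7), each trial succeeds with conditional probability at least $\beta$.

Write $v^\top u=v_j^\top u^{(j)}$, where $u^{(j)}$ is the copy of $u$ built from the blocks after $jn$. Outside an event negligible in $n$, three things hold: some trial $j\le n$ succeeds, $\|u^{(i)}\|\le e^{\sigma n/4}$ for all $i\le n$, and $Y_i\le n$ for all $i\le n^2$. Then (3) gives
$$
|v^\top u|\ge(\beta-e^{-\sigma n/4})\|v_{j-1}\|\ge\tfrac12\beta e^{-n^3}.
$$
Take $n=\lfloor(x/2)^{1/3}\rfloor$. ∎

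## 4. Stochastic Instability of RETD

### 4.1 The Exponent under Small Leakage

Below, $\mathcal A$ is the shock size of a cycle whose first state has law $d_\mu^\top P_0$, where $d_\mu$ is the stationary behavior distribution. This is the long-run law of the states at which cycles begin.

**Theorem 6 (Small-leakage RETD).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $\lambda_\perp(\alpha)<0$, so that $\lambda(\alpha,0)=0$. As $c\downarrow0$, with $y=\log\{1/(\alpha c)\}$,*
$$
\boxed{\ \lambda(\alpha,c)=(1-p)\,\mathbb E(\mathcal A-y)_++O\bigl(y^{1/3}e^{-\kappa\sqrt y}\bigr)\ \asymp\ \sqrt y\,e^{-\kappa\sqrt y}.\ } \tag{8}
$$
*For every sufficiently small $c>0$, each fixed nonzero initial error grows exponentially almost surely.*

*(b) If $\lambda_\perp(\alpha)>0$, then $\lambda(\alpha,c)\to\lambda_\perp(\alpha)$ as $c\downarrow0$.*

*In both cases $\lambda(\alpha,c)>0$ on an interval $(0,c_0)$.*

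*Proof.* Steps 1–5 prove (a) by dividing time into stages, each of which typically ends with one large shock. From now on $z_n=(\theta_n,J_n)$ is the state after block $n$. We take $y$ large, and "negligible" refers to $y$. Put
$$
m_1=\lfloor y^{2/3}\rfloor,\quad m=\lfloor y^2\rfloor,\quad x_1=y-2\kappa\sqrt y,\quad x_0=x_1-\sqrt y,\quad \eta=\varepsilon e^{x_1}=T(y)^2 .
$$

*Step 1: blocks that barely change $J$.* Let $\varrho_n=\log(\|z_n\|/|J_n|)\in[0,\infty]$. Call block $n$ *safe* if $\varrho_{n-1}+Y_n\le x_1$. For a safe block, (3) gives $\|z_n-C_n(0)z_{n-1}\|\le\eta|J_{n-1}|$ and $\varepsilon\|z_n\|\le\eta|J_{n-1}|$. Hence
$$
|J_n/J_{n-1}-1|\le\eta,\qquad |J_n|\le\|Dz_n\|\le2|J_n|. \tag{9}
$$
It also gives $(1-\eta)e^{\varrho_n}\le e^{\varrho_{n-1}+\xi_n-\sigma}+2e^{Y_n}$, and therefore
$$
\varrho_n\le\max\{\varrho_{n-1}+\xi_n-\sigma/2,\ Y_n+K\}.
$$
By iteration, if $n>i$ and blocks $i+1,\dots,n-1$ are safe, then
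$$
\varrho_{n-1}+Y_n\le\max\{\varrho_i-\sigma(n-1-i)/2,\ K\}+\max_{i<j\le n}Z_{j,n}. \tag{10}
$$

*Step 2: every direction aligns with the conserved mode.* Call a stretch of blocks *quiet* if $Z_{j,n}\le y^{1/4}$ for all $j\le n$ in it. By Lemma 4, a given stretch of at most $m+1$ blocks fails to be quiet with negligible probability.

A quiet stretch of $m_1$ blocks has weight at most $y^{11/12}$. Let $\Pi$ be its product and $\mathsf N$ the product of its $N_t$. By (3) and the definition of $Z_{j,n}$,
$$
\begin{gathered}
\|\Pi(\varepsilon)-\Pi(0)\|+\|\widetilde\Pi(\varepsilon)-\widetilde\Pi(0)\|\le e^{-y/2},\qquad \|\mathsf N\|\le e^{y^{1/4}-\sigma m_1},\\
\|\Pi(0)\mathbf e\|+\|\mathbf e^\top\widetilde\Pi(0)\|\le Ke^{y^{1/4}}.
\end{gathered} \tag{11}
$$
For an unconditioned stretch of $m_1$ blocks, $\Pi(0)\mathbf e$ and $\widetilde\Pi(0)^\top\mathbf e$ have the laws of the two versions of $u_{m_1}$. By Lemma 5 and (7), for each unit $v$,
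$$
|v^\top\Pi(0)\mathbf e|\ge e^{-y^{1/4}},\qquad |\mathbf e^\top\widetilde\Pi(0)v|\ge e^{-y^{1/4}} \tag{12}
$$
outside an event whose probability is negligible uniformly in $v$.

Now take any $z_0$ with $\|Dz_0\|=1$. Suppose blocks $1,\dots,m+1$ form a quiet stretch, and (12) holds for the first $m_1$ blocks with $v=Dz_0$. Since $Dz_{m_1}=\widetilde\Pi(\varepsilon)Dz_0$,
$$
\tfrac12e^{-y^{1/4}}\le|J_{m_1}|\le Ke^{y^{1/4}},\qquad \varepsilon\|\theta_{m_1}\|\le2e^{y^{1/4}-\sigma m_1}.
$$
Thus $\varrho_{m_1}\le y-\sigma m_1/2$. Because $m_1\gg\sqrt y$, induction with (10) shows that blocks $m_1+1,\dots,m+1$ are safe and that $\varrho_m\le K+y^{1/4}$. Together with (9), this shows that
$$
\varrho_m\le y^{1/3},\qquad \bigl|\log|J_m|\bigr|\le y^{1/3} \tag{13}
$$
except with negligible probability, uniformly in $z_0$.

*Step 3: a stage and its good event.* Call block $n$ *large* if $Y_n>x_0$. This has probability $\chi\asymp T(y)$. Let $\tau$ be the first large block after $m$.

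Define a stopping time $\zeta\le\tau$ as follows. If $\varrho_m>y^{1/3}$, set $\zeta=m$. Otherwise let $\zeta$ be the first block after $m$ that is large or unsafe. The stage ends at $\zeta$, and its gain is $\Gamma=\log\|Dz_\zeta\|$.

Put $n_*=m+\lceil y/\chi\rceil$. Let $v_n$ be a top right singular vector of $DC_n(\varepsilon)$, chosen as a function of block $n$. The good event $\mathcal G$ consists of four conditions.

1. The bounds (13) hold.
2. We have $2m<\tau\le n_*$.
3. Whenever $m<j\le n_*$, $n\ge j$, and no block in $[j,n]$ is large, we have $Z_{j,n}\le x_1-y^{1/3}$.
4. Every large block $n\in(2m,n_*]$ has $Y_n'\le y^{1/4}$. Its $m$ preceding blocks form a quiet stretch, and its $m_1$ preceding blocks satisfy (12) with $v=v_n$.

Condition 1 fails with negligible probability by Step 2. Condition 2 fails with probability at most $m\chi+e^{-y}$.

For a single $j$ in condition 3 or a single $n$ in condition 4, the failure probability is $\chi$ times a negligible factor. This follows from (5), from (12), and from the independence of block $n$ and its predecessors. Since $n_*\chi=O(y)$, a union bound shows that $\mathbb P(\mathcal G^c)$ is negligible.

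*Step 4: the gain on the good event.* On $\mathcal G$, inequality (10) with $i=m$ shows inductively that all blocks strictly between $m$ and $\tau$ are safe. Hence $\zeta=\tau$. Since $\eta n_*\to0$, (9) and (13) give $\log|J_n|=O(y^{1/3})$ for $m\le n<\tau$.

Block $\tau-m$ is safe, so $\varrho_{\tau-m-1}\le y$. Put $i=\tau-1-m_1$. Applying (10) from time $\tau-m-1$ along the quiet stretch gives $\varrho_i\le K+y^{1/4}$. Let $\Pi$ be the product over blocks $i+1,\dots,\tau-1$. By (11),
$$
z_{\tau-1}/J_i=\Pi(0)\mathbf e+O(e^{-\sigma m_1/2}).
$$
By (11) and (12), both $\log\|z_{\tau-1}\|$ and $\log|v_\tau^\top z_{\tau-1}|$ are therefore $O(y^{1/3})$. Moreover,
$$
\|DC_\tau\|\,|v_\tau^\top z_{\tau-1}|\le\|Dz_\tau\|\le\|DC_\tau\|\,\|z_{\tau-1}\|.
$$
Lemma 2 now yields
$$
\Gamma=W_\tau+O(y^{1/3})\quad\text{on }\mathcal G. \tag{14}
$$

*Step 5: the mean gain and the exponent.* Any block changes $\log\|Dz\|$ by at most its weight, by (3) for $\widetilde C_n$. Use (9) for the blocks strictly between $m$ and $\zeta$. On every sample path this gives
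$$
|\Gamma|\le\sum_{n\le m}Y_n+2\eta\tau+2+Y_\tau .
$$
Lemma 4 gives $\mathbb EY_\tau^2\le Ky^2$, and $\mathbb E\tau^2\le K\chi^{-2}$. Hence $\mathbb E\Gamma^2\le Ky^4$.

Also $0\le W_n\le Y_n$, and $W_n=0$ unless block $n$ is large. So $\mathbb EW_\tau=\mathbb EW_1/\chi=O(y)$. Applying Cauchy–Schwarz on $\mathcal G^c$ and (14) on $\mathcal G$, we obtain, uniformly in $z_0$,
$$
\mathbb E\Gamma=\frac{\mathbb EW_1}{\chi}+O(y^{1/3}),\qquad \mathbb E\zeta=\frac{1+O(y^{-2})}{\chi}. \tag{15}
$$

Renormalize at $\zeta$ and repeat. For fixed $y$, the successive gains and durations have bounded conditional second moments, and their conditional means satisfy (15). By the martingale strong law, every limit point of $n^{-1}\log\|Dz_n\|$ along stage ends equals $\mathbb EW_1+O(y^{1/3}T(y))$.

By Oseledets' theorem, this sequence converges along all $n$. Unfinished blocks do not affect the rate because $Y_n/n\to0$. The steps before the first head are invertible and independent of the blocks, so they do not affect it either.

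The renewal–reward identity gives $\mathbb EW_1=\delta^{-1}\mathbb E(\mathcal A-y)_+$. Dividing by $\bar\tau$ gives the expansion in (8) for the growth rate of each fixed nonzero vector. The top exponent is the largest of these rates over a basis. Its order and sign follow from (2).

*Step 6: the expanding case.* Furstenberg and Kifer (1983, Theorem B) prove that the top exponent of iid invertible matrices is continuous at any law with at most one nontrivial invariant subspace. The required convergence is weak convergence with $\log^+\|C^{\pm1}\|$ uniformly integrable. Lemma 3(a), inequality (3), and $\mathbb EY_1<\infty$ verify these conditions. This proves (b). ∎

### 4.2 Comparison with the Mean System

Combining Proposition 1 with Theorem 6 gives the following dichotomy.

**Corollary 7 (The sign of small leakage).** *Let Assumption 1 hold, let $B$ be positive stable, and fix a sufficiently small $\alpha>0$. For every sufficiently small $c>0$, the mean map $I-\alpha G_c$ has spectral radius below one, and*

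- *$\lambda(\alpha,c)<0$ if $p>\gamma$;*
- *$\lambda(\alpha,c)>0$ if $p<\gamma$ and Assumption 2 holds.*

The sign changes at $p=\gamma$, whereas the variance of the trace becomes infinite at $p=\gamma^2$. For $p$ just below $\gamma$, the trace has as many finite moments as desired, and small leakage still destabilizes.

Equation (8) also gives $\lambda(\alpha,c)/c^\beta\to\infty$ for every $\beta>0$. The exponent is right-continuous at $c=0$ but not Hölder continuous there. No expansion in powers of $c$ can detect its leading term.

## 5. Small Leakage on Baird's Counterexample

### 5.1 The Counterexample and Its Mean Map

Baird's (1995) example has upper states $1,\dots,6$ and a lower state $7$. Target steps move to $7$, and zero-ratio steps move to a uniform upper state. We use the parameters of Chen et al. (2026):
$$
p=1/7,\quad\gamma=0.99,\quad\alpha=0.01,\quad\phi(i)=2e_i+e_8\ \ (i\le6),\quad\phi(7)=e_7+2e_8.
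$$
We work in the span of these seven independent vectors, where Assumption 1 holds.

The inner products in Assumption 2 are $0.02$ and $0.05$. The possible determinants are $0.99$, $0.7786$, and $0.99-0.0035F^{(k)}$. None vanishes, because $F^{(2)}<56$ and $F^{(3)}>388$. So Assumption 2 holds.

Write
$$
\theta=\sum_{i\le6}a_i\phi(i)+b\,\phi(7),\qquad a=\sum_ia_i,\qquad\Delta=\sum_i(a_i-a/6)^2.
$$
The emphatic weights are $1/7$ on each upper state and $694/7$ on the lower state. Both $A$ and $B$ act as $4/7$ on $\{a=b=0\}$. On $\{\Delta=0\}$, in the coordinates $(a,b)$,
$$
A=\frac17\begin{bmatrix}-1.88&-17.7\\13.88&34.7\end{bmatrix},\qquad
B=\frac17\begin{bmatrix}4.12&-11.7\\14.88&35.7\end{bmatrix}.
$$
The last matrix has eigenvalues near $1.61$ and $4.08$, and $\det A/\det B\approx0.56$. By Proposition 1(a), the mean map contracts at a rate near $0.0056c$ for small $c>0$.

### 5.2 Certified Expansion

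**Proposition 8 (Baird RETD under small leakage).** *In this example $\lambda_\perp(0.01)<0$. Consequently $\lambda(0.01,0)=0$ and, as $c\downarrow0$,*
$$
\lambda(0.01,c)\sim\frac{36}{49}\sum_{L\ge2}7^{-L}\log^+\Bigl(c\prod_{k=1}^{L-1}0.0035F^{(k)}\Bigr)>0 .
$$
*Its order is given by (8) with $\kappa=\log7\sqrt{2/\log6.93}\approx1.978$.*

*Proof.* Work at $c=0$ on $\{J=0\}$, where $\omega=a+b$. Use the positive definite form $\mathcal V=a^2+8b^2+\Delta$, and let $\mathcal V'$ be its value after one cycle.

The cycle starts at a uniform upper state $i$. Put $t=a_i-a/6$, so that $\mathbb Et=0$ and $\mathbb Et^2=\Delta/6$. The first step adds to $a_i$ the amount
$$
s=-0.01(a+b)\quad(L=0),\qquad s=-0.28t+\tfrac{179}{15000}a+0.1965b\quad(L\ge1).
$$
This changes $a^2+\Delta$ by $2(a+t)s+\frac{11}6s^2$. Each later step changes only $b$, by the rule
$$
b\mapsto(0.99-0.0035F)\,b-(0.01+0.0014F)(a+s).
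$$
Here $F=F^{(k)}$ on target step $k$, and $F=0$ on the final step. For $L\ge1$ the resulting value is $\mathsf m_Lb-\mathsf n_L(a+s)$, with the following rounded coefficients.

| $L$ | $p_L=6/7^{L+1}$ | $\mathsf m_L$ | $\mathsf n_L$ |
|---|---|---|---|
| 1 | 0.1224490 | 0.990000 | 0.010000 |
| 2 | 0.0174927 | 0.952623 | 0.030891 |
| 3 | 0.0024990 | 0.756533 | 0.114044 |
| 4 | 0.0003570 | −0.280436 | 0.520164 |

The $p_L$-weighted sums of $1$, $1-\mathsf m_L^2$, $\mathsf m_L\mathsf n_L$, and $\mathsf n_L^2$ over these rows are $0.1427976$, $0.0054526$, $0.0018905$, and $0.0001580$. Including $L=0$, which has probability $6/7$, we obtain
$$
\mathbb E[\mathcal V'-\mathcal V;\,L\le4]=-0.01225a^2+0.01041ab-0.03925b^2-0.00989\Delta,
$$
with each coefficient correct to within $10^{-5}$. Since $|ab|\le(a^2+b^2)/2$, this is at most $-0.004\,\mathcal V$.

For longer cycles, each step is the identity plus a rank-one map. In the norm $\sqrt{\mathcal V}$, the first step has norm at most $1.4$ and the last at most $1.03$. Target step $k\ge1$ has norm at most $1.03+0.0053F^{(k)}\le8^k$. Hence $\log(\mathcal V'/\mathcal V)\le\log4+L(L-1)\log8\le2.1L^2$, and
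$$
\sum_{L\ge5}2.1\,p_LL^2=2.1\cdot\frac{242}9\cdot7^{-5}<0.0034 .
$$
Using $\log x\le x-1$ on $\{L\le4\}$ gives $\mathbb E\log(\mathcal V'/\mathcal V)<-0.0006$ in every direction. The increments are $O(1+L^2)$ by (3). The martingale strong law, applied to each vector of a basis, yields $\lambda_\perp<0$.

Finally, $\mathcal A=\log0.4+\sum_{k=1}^{L-1}\log(0.0035F^{(k)})$ for $L\ge2$. A constant shift of $y$ changes $\mathbb E(\mathcal A-y)_+$ by $O(T(y))$. The stated equivalent follows from (8). ∎

### 5.3 The Sign Comparison

At $\alpha=0.01$, the exponent is zero at $c=0$ and positive on some interval $(0,c_0)$. Chen et al. (2026) certify that it is negative at $c=0.5$. The exponent therefore rises with infinite initial slope before it falls, and the stabilizing leakages are bounded away from zero. This is compatible with their numerical scan, since the responsible cycles become arbitrarily rare as $c\downarrow0$.

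## 6. Related Work

*Emphatic methods.* Yu (2015, 2016) proves convergence of emphatic TD with diminishing stepsizes and weak convergence of constrained versions. RETD, its conserved mode, the cycle decomposition, and the quadratic growth of a run's log multiplier come from Chen et al. (2026). The certificate in Section 5 adapts their projective-drift method. They note that positive leakage need not stabilize, but they do not analyze $c\downarrow0$ or prove a positive RETD exponent. Their general constant-stepsize theorem rests on Durmus et al. (2021), and they do not claim it for Baird's example.

*Nearly triangular random products.* The closest mathematical precedent is the matrix $\left[\begin{smallmatrix}1&\epsilon\\ \epsilon Z&Z\end{smallmatrix}\right]$ of Derrida and Hilhorst (1983), with $Z>0$. Their $\epsilon^2$ plays the role of $\alpha c$. The use of two scalings in Section 3.1 follows their idea.

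| Work | Setting | Behavior of the exponent |
|---|---|---|
| Genovese et al. (2017) | Bounded $Z$ with a smooth density | Fractional power of $\epsilon$ |
| Havret (2019) | $Z$ has a finite positive moment | Regular expansion and bounds on the singular term |
| Giacomin and Greenblatt (2022); Collin et al. (2025) | $\mathbb E\log Z=0$ | Order $1/\log(1/\epsilon)$ |
| Theorem 6 | Signed matrices in any dimension, atomic law, cycle norms with no positive moment | Equation (8) |

In the earlier settings, positivity of the entries gives the sign of the exponent at once. Here the sign is the main assertion, and it requires the cancellation estimates of Section 3.

*Heavy tails and regularity.* Lemma 4 is a quantitative form of the classical principle of one large jump (Foss et al., 2013). Lemma 5 is an affine relative of the log-regularity bounds for stationary measures in Benoist and Quint (2016). Duarte and Graxinha (2025) show that Hölder continuity of the exponent can fail for Schrödinger cocycles without exponential moments. Li and Wu (2026) show that persistent runs can remove all stationary moments of a pathwise stable SGD recursion. Theorem 6 shows that, next to a conserved mode, rare runs can also determine the sign of the almost-sure exponent.

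## 7. Conclusion and Future Work

For the tasks studied here, the conserved mode of RETD is protected from emphatic shocks only while it is exactly conserved. With a geometrically growing trace, a small leak admits more growth than it removes. The resulting exponent is positive for all small $c$ and has the asymptotics (8), even when the mean map contracts. Leakage therefore needs a lower bound that the mean matrix does not reveal.

The proof gives no numerical value for $c_0$ and does not cover the boundary cases $p=\gamma$ and $\lambda_\perp=0$. It also uses two-valued ratios and a reset state. General ratios would require finer tail estimates for traces that rise and fall within a cycle. The dependence of the smallest stabilizing leakage on $\alpha$ remains open.
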